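\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\K}{\mathcal K_\tau}
\newcommand{\Kd}{\mathcal K_\tau^\dagger}
\newcommand{\F}{\mathcal F_\tau}
\newcommand{\B}{\mathcal B_\tau}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}

\title{Linear Koopman Singular Functions from a Sum Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pughe-Sanford et al.\ showed that the subdominant singular functions of the \emph{stochastic Koopman operator (SKO)} of an attractive or repulsive Ornstein--Uhlenbeck process are linear. We give a short, self-contained proof. Whitening the noise turns the SKO and its adjoint into one and the same operator, whatever the stability of the dynamics. This operator is triangular on monomials, which gives its polynomial eigenfunctions. For attractive dynamics, their squared eigenvalues form a geometric series whose sum is the whole squared Hilbert--Schmidt norm, so no other singular function can compete with them. The proof needs no tensor calculus, Hermite identities or Fourier analysis, and it does not assume that polynomials are dense. With a few more lines it also gives the square-integrable singular functions of repellers and saddles with respect to their non-normalizable stationary density.
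\end{abstract}

A \emph{coherent set} is a region of state space whose points stay together for a finite time. Such regions can be located from the sign of a subdominant singular function of the SKO~\cite{froyland}. Pughe-Sanford et al.~\cite{source} proposed that sensory neurons evaluate this sign. Their proposal rests on a theorem about the Ornstein--Uhlenbeck (OU) process: the subdominant singular function is a linear projection of the state, so a weighted sum followed by a threshold computes its sign.

Finding linear singular functions is easy. The work lies in showing that no nonlinear function does better. Earlier proofs either compute the action of the SKO on symmetric tensors of every order, or appeal to the theory of Hermite polynomials, including their completeness.

We count instead. Let $\lambda_1,\dots,\lambda_n$ be the singular values of the linear functions, and let $\varphi$ be the standard Gaussian density on $\R^n$. For attractive dynamics, the squares of \emph{all} the singular values add up to
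\[
\iint \varphi(w-\Lambda z)\,\varphi(z-\Lambda w)\,dz\,dw=\prod_{i=1}^n\frac1{1-\lambda_i^2},\qquad \Lambda=\diag(\lambda_i).
\]
Expanding the right side lists the squared singular values of the polynomials, and leaves nothing for any other function.

Section~1 places this argument among earlier ones, and Section~2 defines the operators. Section~3 states the theorem and the identities behind it. Section~4 draws a consequence for unstable dynamics. Complete proofs are in the Supplement.

\section{Related Work}

The original proof \cite[Supplement, Section~3]{source} applies the two Kolmogorov generators to linear, quadratic and general symmetric forms, and then sums their exponential series. It treats attractive and repulsive dynamics and works within the polynomials.

For attractive dynamics, the theorem is a multivariate form of the result of Gebelein~\cite{gebelein} and Lancaster~\cite{lancaster} that linear functions attain the maximal correlation of a Gaussian pair. It also follows from second quantization~\cite{cmg,ass}. For the OU generator, Metafune, Pallara and Priola~\cite{mpp} exclude non-polynomial eigenfunctions by estimates on higher derivatives. The nearest treatment is that of Ding~\cite{ding}, who passes to canonical coordinates and uses the conditional expectations, orthonormality and completeness of Hermite polynomials. That argument starts from a stationary Gaussian law. Ding reaches unstable dynamics by a Doob transform determined by a Riccati equation, which produces non-polynomial singular functions. For repellers, the equivalence with a stable problem through a Gaussian multiplier also appears in~\cite{bccs}.

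Several of our steps have precedents. In the attractive case our coordinates are rescaled canonical coordinates, and our polynomials are rescaled Hermite polynomials, although we never use this. Papadatos and Xifara~\cite{px} read singular values from leading coefficients as we do, with completeness of the polynomials as a hypothesis. The trace of a noisy linear map and its geometric expansion are familiar in periodic orbit theory~\cite{cspvd,dg}. Letting a Gaussian kernel tend to the identity is a known way to deduce completeness once Mehler's formula is available~\cite{melrose}. Our contribution is the proof that results from using the trace in place of the Hermite theory, in coordinates that do not require a stationary probability law.

\section{Transfer operators of Ornstein--Uhlenbeck processes}

Consider $\dot x=Ax+\xi(t)$ in $\R^n$, where $\xi$ is white noise with covariance matrix $D\succeq0$. As in~\cite{source}, assume that $A$ and $-A$ have no common eigenvalue, and that the symmetric solution of
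\begin{equation}\label{lyap}
A\Sigma+\Sigma A^\top=-D
\end{equation}
is invertible. We do not need $A$ to be diagonalizable or to have real eigenvalues. The dynamics is \emph{attractive} if all eigenvalues of $A$ have negative real part, \emph{repulsive} if all have positive real part, and a \emph{saddle} otherwise.

Fix $\tau>0$. The transition density $p_\tau(y\mid x)$ is Gaussian with mean $Mx$ and covariance $C$, where
\[
M=e^{A\tau},\qquad C=\int_0^\tau e^{At}De^{A^\top t}\,dt .
\]
The stationary density is $\rho_0(x)=\exp(-\frac12x^\top\Sigma^{-1}x)$, and it is integrable only for attractive dynamics. The SKO and its adjoint with respect to $\rho_0$ are
\begin{equation}\label{ops}
\K f(x)=\int p_\tau(y\mid x)f(y)\,dy,\qquad
\Kd f(y)=\int\frac{\rho_0(x)\,p_\tau(y\mid x)}{\rho_0(y)}f(x)\,dx .
\end{equation}
Singular functions are the eigenfunctions of $\F=\K\Kd$ and $\B=\Kd\K$. Following~\cite{source}, we call a non-constant eigenfunction \emph{subdominant} if no other non-constant eigenfunction has an eigenvalue nearer to one.

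This definition depends on the space of observables. For attractive dynamics we allow all of $L^2(\rho_0)$. For repulsive dynamics even the constants lie outside $L^2(\rho_0)$, and we use the polynomials, as the proof in~\cite{source} does. Section~4 examines other choices.

\section{Linearity of the subdominant singular functions}

For $\alpha\in\mathbb N_0^n$, write $|\alpha|=\sum_i\alpha_i$ and $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. The result of~\cite{source}, with the spaces made explicit, is the following.

\begin{theorem}
There are bases $(v_i)$ and $(u_i)$ of $\R^n$, and positive numbers $\lambda_i\ne1$, satisfying
\begin{equation}\label{matrix}
M^\top\Sigma^{-1}M\Sigma\,v_i=\lambda_i^2v_i,\qquad
\Sigma^{-1}M\Sigma M^\top u_i=\lambda_i^2u_i,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] $\K(u_i^\top x)=\lambda_iv_i^\top x$ and $\Kd(v_i^\top x)=\lambda_iu_i^\top x$. All $\lambda_i<1$ for attractive dynamics, and all $\lambda_i>1$ for repulsive dynamics.
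\item[(b)] The polynomials have a basis $(f_\alpha)$ with $\F f_\alpha=\lambda^{2\alpha}f_\alpha$ and
\[
f_\alpha(x)=\prod_i(v_i^\top x)^{\alpha_i}+\text{terms of degree at most }|\alpha|-2 .
\]
\item[(c)] For attractive dynamics, $(f_\alpha)$ is an orthogonal basis of $L^2(\rho_0)$, and every eigenfunction of $\F$ in $L^2(\rho_0)$ is a polynomial.
\item[(d)] For attractive or repulsive dynamics, the subdominant eigenfunctions of $\F$ are exactly the nonzero linear combinations of those $v_i^\top x$ whose $\lambda_i$ is nearest to one.
\end{enumerate}
Parts (b)--(d) also hold for $\B$, with $u_i$ in place of $v_i$.
\end{theorem}

The proof (Supplement, Section~S2) uses three identities. First, we choose coordinates $z_i=v_i^\top x$ for the present and $w_i=u_i^\top y$ for the future in which the noise is standard. Both $\K$ and $\Kd$ then become
\begin{equation}\label{T}
Tf(z)=\int\varphi(w-\Lambda z)f(w)\,dw=\E f(\Lambda z+\zeta),\qquad \zeta\sim\mathcal N(0,I).
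\end{equation}
Second, $Tz^\alpha$ equals $\lambda^\alpha z^\alpha$ plus terms of lower degree. Third, for attractive dynamics, the squared Hilbert--Schmidt norm of $T$ equals $\sum_\alpha\lambda^{2\alpha}$.

In the attractive and repulsive cases, let $|\Sigma|$ be whichever of $\pm\Sigma$ is positive definite. The construction shows that the $\lambda_i$ are the singular values of the whitened transition matrix $|\Sigma|^{-1/2}M|\Sigma|^{1/2}$. Its right and left singular vectors are proportional to $|\Sigma|^{1/2}v_i$ and $|\Sigma|^{1/2}u_i$.

\section{Square-integrable singular functions for unstable dynamics}

The repulsive case of (d) needs a restriction on the observables. Among all functions of polynomial growth, every number between $1$ and $\lambda_i^2$ is an eigenvalue of $\F$ (Supplement, Section~S3). The other natural space is $L^2(\rho_0)$, and for repellers it selects the same partition as the polynomials do. With $U$ and $V$ the matrices whose columns are the $u_i$ and $v_i$ used in Eq.~\eqref{T}, put
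\[
r_i=\min(\lambda_i,\lambda_i^{-1}),\qquad
\kappa=\prod_{\lambda_i>1}\lambda_i^{-1},\qquad
h(z)=\exp\Big(-\frac12\sum_{\lambda_i>1}(\lambda_i^2-1)z_i^2\Big).
\]

\begin{corollary}
For attractive, repulsive or saddle dynamics, $\K$ is compact on $L^2(\rho_0)$, with singular values $\kappa r^\alpha$, $\alpha\in\mathbb N_0^n$. The largest has the positive singular functions $h(V^\top x)$ and $h(U^\top x)$. The singular functions for the second largest are spanned by the pairs
\[
h(V^\top x)\,v_i^\top x,\qquad h(U^\top x)\,u_i^\top x
\]
for which $|\log\lambda_i|$ is smallest.
\end{corollary}

Since $h>0$, the signs of these functions are again the signs of linear projections. For repellers this recovers the decomposition in~\cite{ding}. For saddles it is a different decomposition, because the weight used in~\cite{ding} generically differs from $\rho_0$.

\section{Discussion}

Compared with~\cite{source}, the binomial theorem in one variable replaces the generator and tensor calculations, and the attractive case is settled on all of $L^2(\rho_0)$. Compared with the Hermite proof, one linear substitution in a double integral replaces the completeness theorem, and no formula for the polynomials is required. The outside facts we use are the diagonalization of symmetric matrices, Sylvester's law of inertia, Parseval's identity and basic integration theory. Because the noise covariance is positive definite in every regime, unstable dynamics needs no separate construction.

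\medskip
\noindent\textbf{Open issues:}\\
\textit{(i) From functions to sets.} As in~\cite{source}, coherent sets are obtained here by thresholding a singular function. We do not treat exact optimization over sets. For unstable dynamics that problem would need a new formulation, since half-spaces have infinite mass.\\
\textit{(ii) The weight at a saddle.} Both $\rho_0$ and the weight of~\cite{ding} give a well-posed singular value problem. Our results do not say which is better suited to sensory data.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{The noise covariance}

We record three standard facts.

First, by Eq.~\eqref{lyap}, the derivative of $e^{At}\Sigma e^{A^\top t}$ is $-e^{At}De^{A^\top t}$. Integrating gives
\begin{equation}\label{C}
C=\Sigma-M\Sigma M^\top .
\end{equation}

Second, as $\tau\to\infty$, Eq.~\eqref{C} gives $C\to\Sigma$ for attractive dynamics and $M^{-1}CM^{-\top}\to-\Sigma$ for repulsive dynamics. Since $C\succeq0$ and $\Sigma$ is invertible, $\Sigma\succ0$ in the first case and $\Sigma\prec0$ in the second.

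Third, $C\succ0$. This is immediate if $D\succ0$. In general, $\ker C$ consists of the vectors $\theta$ with $De^{A^\top t}\theta=0$ on $[0,\tau]$, and differentiating in $t$ shows that it is invariant under $A^\top$. If it were nonzero, there would be a complex $\theta\neq0$ with $A^\top\theta=a\theta$ and $D\theta=0$. Eq.~\eqref{lyap} would then give $A\Sigma\theta=-a\Sigma\theta$, so $A$ and $-A$ would share an eigenvalue.

\section{Proof of the theorem}

\subsection{Linear eigenfunctions}

Since $C\succ0$, we can whiten $C$ and then diagonalize $\Sigma$ by an orthogonal matrix. This gives an invertible $U$ with
\[
U^\top CU=I,\qquad U^\top\Sigma U=S=\diag(s_i).
\]
By Eq.~\eqref{C}, $(M^\top U)^\top\Sigma(M^\top U)=S-I$. Thus $S$ and $S-I$ are both congruent to $\Sigma$. By Sylvester's law of inertia, they are nonsingular and have equally many positive entries, so no $s_i$ lies in $[0,1]$. We may therefore define
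\[
\Lambda=\diag(\lambda_i)=(I-S^{-1})^{1/2},\qquad V=M^\top U\Lambda^{-1},
\]
with $0<\lambda_i\ne1$. Then $V^\top\Sigma V=\Lambda^{-2}(S-I)=S=U^\top\Sigma U$. Hence $|\det U|=|\det V|$ and
\begin{equation}\label{inv}
\Sigma^{-1}=U(I-\Lambda^2)U^\top=V(I-\Lambda^2)V^\top .
\end{equation}
In particular, all $\lambda_i<1$ if $\Sigma\succ0$, and all $\lambda_i>1$ if $\Sigma\prec0$. Moreover,
\[
M^\top U=V\Lambda,\qquad
\Sigma^{-1}M\Sigma V=US^{-1}(U^\top M)\Sigma V=US^{-1}\Lambda S=U\Lambda .
\]
These two relations give Eq.~\eqref{matrix} for the columns $u_i$ and $v_i$. When $\Sigma$ is definite, multiplying them by $|\Sigma|^{1/2}$ gives the singular vector equations of the whitened transition matrix.

Put $z=V^\top x$, $w=U^\top y$ and $\rho(z)=\exp(-\frac12z^\top(I-\Lambda^2)z)$. By Eq.~\eqref{inv}, $\rho_0(x)=\rho(z)$ and $\rho_0(y)=\rho(w)$. Since $U^\top CU=I$ and $U^\top(y-Mx)=w-\Lambda z$, the transition density is $|\det U|\,\varphi(w-\Lambda z)$. Expanding the square gives
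\begin{equation}\label{sym}
\rho(z)\,\varphi(w-\Lambda z)=(2\pi)^{-n/2}e^{-\frac12|z|^2-\frac12|w|^2+z^\top\Lambda w}=\rho(w)\,\varphi(z-\Lambda w).
\end{equation}
Substituting into Eq.~\eqref{ops}, and using $|\det U|=|\det V|$, we obtain
\begin{equation}\label{normal}
\K(f\circ U^\top)=(Tf)\circ V^\top,\qquad
\Kd(f\circ V^\top)=(Tf)\circ U^\top ,
\end{equation}
with $T$ as in Eq.~\eqref{T}. Thus $\F$ is $T^2$ in the coordinates $z$, and $\B$ is $T^2$ in the coordinates $w$. It is therefore enough to study $T$. Since $Tz_i=\lambda_iz_i$, part (a) follows.

\subsection{Polynomial eigenfunctions}

In one variable,
\[
Tz^k=\E(\lambda z+\zeta)^k=\lambda^kz^k+\text{a combination of }z^{k-2},z^{k-4},\dots
\]
So $T$ is triangular on the span of $z^k,z^{k-2},\dots$, and its diagonal entries are distinct because $0<\lambda\ne1$. It therefore has a monic eigenpolynomial of degree $k$ in this span, with eigenvalue $\lambda^k$.

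In $n$ variables, let $q_\alpha$ be the product of these polynomials, taken of degree $\alpha_i$ in $z_i$ and with $\lambda=\lambda_i$. The components of $\zeta$ are independent, so $Tq_\alpha=\lambda^\alpha q_\alpha$. The leading term of $q_\alpha$ is $z^\alpha$, so the $q_\alpha$ form a basis of the polynomials. Taking $f_\alpha=q_\alpha\circ V^\top$ proves (b).

\subsection{The sum rule}

Let the dynamics be attractive, so that all $\lambda_i<1$. With respect to the measure $\rho(w)\,dw$, the operator $T$ has the kernel $k(z,w)=\varphi(w-\Lambda z)/\rho(w)$, which is symmetric by Eq.~\eqref{sym}. Hence
\begin{equation}\label{sum}
\iint k(z,w)^2\rho(z)\rho(w)\,dz\,dw
=\iint\varphi(w-\Lambda z)\,\varphi(z-\Lambda w)\,dz\,dw
=\prod_i\frac1{1-\lambda_i^2}
=\sum_\alpha\lambda^{2\alpha}.
\end{equation}
The middle equality is the substitution $(z,w)\mapsto(z-\Lambda w,\,w-\Lambda z)$, whose determinant is $\prod_i(1-\lambda_i^2)$.

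The kernel is thus square-integrable, so $T$ is bounded and self-adjoint on $L^2(\rho)$. In one variable, the eigenpolynomials have distinct eigenvalues and are therefore orthogonal. Since $\rho$ is a product, the $q_\alpha$ are orthogonal too. Normalize them and extend them to an orthonormal basis $(e_j)$ of $L^2(\rho)$. Parseval's identity for $k(z,\cdot)$, integrated against $\rho(z)\,dz$, shows that the left side of Eq.~\eqref{sum} equals $\sum_j\|Te_j\|^2$. The normalized $q_\alpha$ alone contribute the entire right side. Consequently, \emph{$T$ vanishes on every function orthogonal to the polynomials.}

This determines all nonzero eigenvalues. To exclude the eigenvalue zero, let $g\in L^2(\rho_0)$ be orthogonal to the polynomials. This condition does not involve $\tau$, so Eq.~\eqref{normal} gives $\Kd g=0$ for every $\tau>0$. Thus $\int g\,(\K f)\,\rho_0=0$ for every bounded continuous $f$. As $\tau\to0$, $\K f\to f$ pointwise and boundedly. Since $g\rho_0$ is integrable, $\int gf\rho_0=0$ for all such $f$, and so $g=0$.

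The $f_\alpha$ therefore form an orthogonal basis. Only finitely many $\alpha$ share any one value of $\lambda^{2\alpha}$, so every eigenfunction is a polynomial. This proves (c).

\subsection{The subdominant eigenvalue}

By (c) for attractive dynamics, and by (b) for repulsive dynamics, every eigenfunction is a combination of $f_\alpha$ with a common eigenvalue $\lambda^{2\alpha}$. All $\lambda_i$ lie on the same side of one, so each additional factor $\lambda_i^2$ moves this product strictly farther from one. Among $\alpha\ne0$, the product is therefore nearest to one exactly when it consists of a single factor $\lambda_i^2$ with $\lambda_i$ nearest to one. For these $\alpha$ we have $f_\alpha=v_i^\top x$. This proves (d). \qed

\section{Other observables for unstable dynamics}

\subsection{Functions of polynomial growth}

Suppose that $\lambda_i>1$. Let $\eta\sim\mathcal N(0,(\lambda_i^2-1)^{-1})$ be independent of $\zeta$, and put $g_s(z)=\E|z_i+\eta|^s$ for $0<s<1$. Since $\zeta_i+\eta$ has the same law as $\lambda_i\eta$,
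\[
Tg_s(z)=\E|\lambda_iz_i+\lambda_i\eta|^s=\lambda_i^sg_s(z).
\]
Thus $g_s\circ V^\top$ is an eigenfunction of $\F$, and its eigenvalue $\lambda_i^{2s}$ takes every value in $(1,\lambda_i^2)$.

\subsection{Proof of the corollary}

Write $T_\Lambda$ and $\rho_\Lambda$ to show the dependence on $\Lambda$. Let $R=\diag(r_i)$ and $G=\diag(\max(\lambda_i,1))$, and define $Jf(z)=h(z)f(Gz)$. Because $h(z)^2\rho_\Lambda(z)=\rho_R(Gz)$, the map $J$ is a constant multiple of a unitary map from $L^2(\rho_R)$ onto $L^2(\rho_\Lambda)$. We also have
\[
\varphi(w-\Lambda z)\,h(w)=h(z)\,\varphi(Gw-RGz).
\]
Indeed, both sides factor over the coordinates. The factors with $\lambda_i<1$ are identical, and those with $\lambda_i>1$ agree by Eq.~\eqref{sym}. Multiplying by $f(Gw)$ and integrating over $w$ gives $T_\Lambda J=\kappa JT_R$, since $\det G=\kappa^{-1}$.

The operator $T_R$ arises from the attractive process with $A=\log R$, $\Sigma=(I-R^2)^{-1}$, $D=-2A\Sigma$ and $\tau=1$, for which one can take $U=V=I$. By Section~S2, it has an orthogonal eigenbasis $(q_\alpha)$ in $L^2(\rho_R)$ with eigenvalues $r^\alpha$. Hence $(Jq_\alpha)$ is an orthogonal eigenbasis of $T_\Lambda$ in $L^2(\rho_\Lambda)$, with eigenvalues $\kappa r^\alpha$ tending to zero. The largest belongs to $h$. The next belongs to the functions $h(z)z_i$ with $r_i=e^{-|\log\lambda_i|}$ maximal.

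Finally, $f\mapsto f\circ U^\top$ and $f\mapsto f\circ V^\top$ are the same constant multiple of unitary maps from $L^2(\rho_\Lambda)$ onto $L^2(\rho_0)$. Eq.~\eqref{normal} therefore turns this eigenbasis into the stated singular functions. \qed

\end{document}
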